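# Risk-Premium Bounds for Non-stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Weng (2022) bound the conditional value-at-risk (CVaR) of the regret and conclude that implicit exploration exchanges expected regret for lower variability. We ask how far any policy can take this exchange when the losses are fixed in advance. Variability is measured by the risk premium, which is the CVaR of the regret at level $1-\alpha$ minus its mean. Let $\alpha\le 1/2$ and $\Lambda=\log(1/\alpha)$.

For $K$ arms, a large horizon $T$ and a universal constant $c>0$, every bandit policy with worst-case expected regret $B<cT$ has, on some loss sequence, a premium of at least
$$c\min\{\sqrt T,\ (KT^2\Lambda^2/B)^{1/3}\}.$$
With full information, we determine the optimal premium up to a factor $O(\log K)$. It is $\min\{\sqrt{T\Lambda},T\Lambda/B\}$ whenever $15\sqrt{T\log(4K)}\le B\le T/96$ and $\Lambda\le T$.

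Thus, for a small fixed $\varepsilon$, expected regret $\varepsilon T$ is compatible with a standard deviation bounded independently of $T$ under full information. Under bandit feedback it forces a standard deviation of $\Omega(T^{1/3})$. We do not know whether the exponent $1/3$ is optimal.

**Keywords:** multi-armed bandit; conditional value-at-risk; lower bound

## 1. Introduction

In the non-stochastic multi-armed bandit (MAB), a player repeatedly picks an arm and pays a loss that an adversary wrote down before the game. Sublinear regret requires randomization, so two runs of one policy on the same losses end with different totals. A player who runs the policy once cares about the size of this difference.

Tan and Weng (2022) address this concern through the CVaR of the regret. For a tuned Exp3-IX (Kocák et al., 2014; Neu, 2015), they prove a bound with leading terms
$$\sqrt{2KT\log K}+\sqrt{2KT\log(1/\alpha)}.$$
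They interpret implicit exploration as a way to lower the variability of the regret by raising its mean. Their bound does not say how much variability can be removed. Fixed play has none, but its regret is linear. We study the intermediate case: the expected regret may be as large as $B$, and the CVaR should stay close to the mean on every loss sequence.

To see the difficulty, consider the usual way of proving lower bounds, which is to draw the losses independently at random. A deterministic policy can learn well on such losses. Its regret varies from one drawn sequence to another, but on each fixed sequence it does not vary at all. A lower bound must therefore locate variability that comes from the player's own coins. One might expect those coins always to contribute $\sqrt T$. We show that with full information they need not, because a player can undo earlier good or bad luck. With bandit feedback, a polynomial amount must remain.

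The closest lower bounds are those of Gerchinovitz and Lattimore (2016). For a range of $\delta$, they show that expected regret at most $B$ forces regret of order $KT\log(1/\delta)/B$ with probability of order $\delta$. This exceeds $B$ only when $\delta$ is exponentially small in $B^2/(KT)$. At a fixed risk level, the resulting bound on the premium is therefore exponentially small in $B^2/(KT)$, whereas ours decays as $B^{-1/3}$. Pogodin and Lattimore (2019) exhibit large regret variance for particular follow-the-regularized-leader algorithms. With full information, the standard control of the sampling noise is Bernstein's inequality (Cesa-Bianchi et al., 2007, Section 4.3), which gives order $\sqrt T$ in the worst case.

For stochastic bandits, expected regret has been traded against the regret tail (Simchi-Levi et al., 2023; Lee and Oh, 2026) and against the variability of pull counts (Chen and Lu, 2026; Wang et al., 2026). Those results count the reward noise as variability, so they do not apply to a fixed sequence. We know of no earlier polynomial lower bound on the variability on fixed sequences that covers all policies with sublinear regret.

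Section 2 sets up the problem. Section 3 proves the results, first for bandit feedback and then for full information. Section 4 compares them in two scenarios, and Section 5 concludes.

## 2. Background and Problem Formulation

### 2.1. Non-stochastic MAB

There are $K\ge2$ arms and $T\ge K$ rounds. An instance is a fixed table $\ell\in[0,1]^{T\times K}$. In round $t$ the player picks $a_t\in[K]$. It then sees $\ell_{t,a_t}$ under *bandit feedback*, or the whole row $\ell_t$ under *full information*. We represent a policy as a deterministic function of its observations and a random seed $\omega$. The regret is
$$R_T=\sum_{t=1}^T\ell_{t,a_t}-\min_{k\in[K]}\sum_{t=1}^T\ell_{t,k}.$$
On a fixed table, the regret and the total loss differ by a constant.

### 2.2. Risk Measures

For a bounded random variable $X$ with distribution function $F$, we use the standard representations
$$\mathrm{CVaR}_{1-\alpha}(X)=\frac1\alpha\int_0^\alpha F^{-1}(1-y)\,dy=\max\{\mathbb E[qX]:0\le q\le1/\alpha,\ \mathbb Eq=1\}.$$
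We also use the entropic bound (Ahmadi-Javid, 2012):
$$\mathrm{CVaR}_{1-\alpha}(X)\le\frac1\lambda\log\frac{\mathbb Ee^{\lambda X}}{\alpha}\qquad(\lambda>0).\tag{1}$$
The *risk premium*, also called the CVaR deviation (Rockafellar et al., 2006), is
$$D_\alpha(X)=\mathrm{CVaR}_{1-\alpha}(X)-\mathbb EX.$$
Throughout, $0<\alpha\le1/2$ and $\Lambda=\log(1/\alpha)$. Since $D_{1/2}(X)=\min_x\mathbb E|X-x|\le\mathrm{sd}(X)$, our lower bounds at $\alpha=1/2$ also apply to the standard deviation.

**Lemma 1** *If $D_\alpha(X)\le P$ with $P>0$, then*
$$\mathbb E(X-\mathbb EX)^+=\mathbb E(\mathbb EX-X)^+\le P,\qquad \mathbb P\{X-\mathbb EX>uP\}\le\frac{2\alpha}{u}\quad(u>1).$$

**Proof** The function $\Gamma(x)=\int_0^x(F^{-1}(1-y)-\mathbb EX)\,dy$ is concave, vanishes at $0$ and $1$, and satisfies $\Gamma(\alpha)\le\alpha P$. Hence $\Gamma(x)\le xP$ for $x\ge\alpha$, and $\Gamma(x)\le\Gamma(\alpha)\frac{1-x}{1-\alpha}\le2\alpha P$ for $x\le\alpha$. The first claim follows from $\mathbb E(X-\mathbb EX)^+=\max\Gamma$. For $x=\mathbb P\{X-\mathbb EX>uP\}$ we have $\Gamma(x)\ge xuP$. This forces $x<\alpha$, and then $x\le2\alpha/u$. ■

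Besides Pinsker's inequality, we need two standard facts about relative entropy. Writing $\mathrm{kl}$ for its Bernoulli version,
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)},\qquad \mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}.\tag{2}$$

### 2.3. Problem Statement

For $B,P>0$, call a policy a *$(B,P)$-policy* if on every table
$$\mathbb E[R_T]\le B\qquad\text{and}\qquad D_\alpha(R_T)\le P.$$
We seek the smallest $P$ compatible with a given $B$. The policy may know $K$, $T$, $\alpha$ and $B$.

## 3. Main Results

### 3.1. Bandit Feedback

The hard table is built by running many copies of the policy, one after another. An entry is frozen once a copy has read it, and the unread entries are redrawn with a slightly lower mean before the next copy starts. Three facts then support one another.

- If a copy reads few new entries, the small premium forces the next copy to lose almost as much as it did.
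- If a copy loses almost as much as the first copy, it cannot have read many new entries, since these are cheaper.
- As long as many entries remain unread, lowering them increases the regret.

Freezing the entries read by a simulated algorithm is related to presampling (Unruh, 2007). Exploiting the agreement of independent runs is familiar from pseudo-deterministic algorithms (Goldreich et al., 2013). Chen and Lu (2026) move a stochastic instance in statistically indistinguishable steps, as we do here.

**Theorem 1** *There is a universal constant $c>0$ such that every $(B,P)$-policy with bandit feedback and $1\le P\le c\sqrt T$ satisfies*
$$B\ge cT\min\left\{1,\frac{KT\Lambda^2}{P^3}\right\}.$$
*Consequently, if $T>c^{-2}$ and $B<cT$, every $(B,P)$-policy with bandit feedback satisfies*
$$P\ge c\min\left\{\sqrt T,\left(\frac{KT^2\Lambda^2}{B}\right)^{1/3}\right\}.$$

**Proof** We make no attempt to optimize constants. Put
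$$A=2^{34},\qquad\rho=2^{-18},\qquad\Delta=\frac1{AP},\qquad n=\lceil\Lambda\rceil\le2\Lambda.$$
For small enough $c$, the assumption $P\le c\sqrt T$ gives
$$\rho^2T\Delta^2\ge2^{10}.\tag{3}$$
Set $\Delta_0=0$ and, for $j\ge1$,
$$m_j=\min\{j^2,n\},\qquad\Delta_j=\Delta(1-\rho+\rho jm_j),\qquad z_j=\frac{12}{\rho\Delta^2m_j}.$$
Then $\Delta_1=\Delta$, and for $j\ge1$,
$$\Delta_j\ge\rho\Delta jm_j,\qquad0<\Delta_{j+1}-\Delta_j\le7\rho\Delta m_j.\tag{4}$$

Let $J$ be the largest integer with $J\le\rho nKT\Delta^2/96$ and $\Delta_J\le1/4$. By (3) and $P\ge1$, we have $J\ge1$ and
$$\sum_{j=1}^Jz_j\le\frac{12}{\rho\Delta^2}\left(2+\frac Jn\right)\le\frac{KT}4.\tag{5}$$
By maximality, either $\Delta_{J+1}>1/4$, or $J+1>\rho nKT\Delta^2/96\ge n$. In the second case $m_{J+1}=n$. Since (4) gives $\Delta_{J+1}\le8\Delta_J$, in both cases
$$\Delta_J\ge\frac18\min\left\{\frac14,\frac{\rho^2KT\Lambda^2\Delta^3}{96}\right\}.\tag{6}$$
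For the first claim it therefore suffices to prove $B\ge T\Delta_J/16$.

**Step I: constructing the tables**

Take independent seeds $\omega_0,\dots,\omega_J$ and independent variables $U^{(j)}_{t,k}\sim\mathrm{Bernoulli}(1/2-\Delta_j)$. Define the tables $\ell^{(j)}$ and the copies recursively.

The *rank* of $(t,k)$ in table $j$ is the least $i<j$ such that copy $i$ plays $k$ in round $t$. If there is no such $i$, the rank is $j$. An entry of rank $i$ takes the value $\ell^{(j)}_{t,k}=U^{(i)}_{t,k}$. Copy $j$ is the policy run on $\ell^{(j)}$ with seed $\omega_j$.

We use the following notation:

- $X_j$ is the total loss of copy $j$;
- $Z_j$ is the number of entries of rank $j$ that it reads;
- $\mathcal G_j$ is generated by the seeds and observations of copies $0,\dots,j$;
- $f(\ell)$ is the expected total loss of the policy on a fixed table $\ell$.

The seed $\omega_j$ is independent of $(\mathcal G_{j-1},\ell^{(j)})$. The table $\ell^{(j+1)}$ is a function of $\mathcal G_j$ and $U^{(j+1)}$, and it agrees with $\ell^{(j)}$ on everything that copy $j$ reads. Because the feedback is bandit, seed $\omega_j$ also has total loss $X_j$ on $\ell^{(j+1)}$.

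The rank-$j$ entries read by copy $j$ may equivalently be drawn, in order, from an independent i.i.d. stack. Given $\mathcal G_{j-1}$ and $\omega_j$, the first $\lfloor z\rfloor$ items of this stack determine the event $\{Z_j\le z\}$. On that event they also determine the whole run.

**Step II: comparing the first two copies**

We claim that
$$\mathbb P\{X_1\ge X_0-1/\Delta\}\ge3/4.\tag{7}$$
Let $\mathbb Q$ be the law obtained by giving $U^{(1)}$ mean $1/2$. Under $\mathbb Q$, the table $\ell^{(1)}$ is uniform and independent of $(\omega_0,\omega_1)$. Lemma 1 gives $\mathbb E_{\mathbb Q}|X_1-X_0|\le4P$.

Let $M_t$ be the difference between the two cumulative losses. Let $Z(t)$ count the rounds up to $t$ in which the two copies disagree, so that $Z(T)=Z_1$. Under $\mathbb Q$, both $M_t$ and $M_t^2-Z(t)/2$ are martingales.

Let $\tau$ be the first time that $|M_t|\ge64P$, or $T$ if there is none. Doob's inequality gives $\mathbb Q\{\tau<T\}\le1/16$. Moreover,
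$$\mathbb E_{\mathbb Q}Z(\tau)=2\mathbb E_{\mathbb Q}M_\tau^2\le2(64P+1)\,\mathbb E_{\mathbb Q}|M_T|\le520P^2.$$
With $z=2^{14}P^2$, it follows that $\mathbb Q\{Z_1>z\}\le1/8$. Also $\mathbb Q\{|M_T|>1/\Delta\}\le4/A\le1/16$.

The event $\{Z_1\le z,\ X_1\ge X_0-1/\Delta\}$ thus has $\mathbb Q$-probability at least $13/16$. It involves at most $z$ items of the stack of copy 1. By Pinsker's inequality and (2), its probabilities under $\mathbb P$ and $\mathbb Q$ differ by at most $\Delta\sqrt{2z}\le1/16$. This proves (7).

**Step III: comparing later copies**

We claim that, for $1\le j<J$,
$$\mathbb P\{X_{j+1}<X_j-1/\Delta,\ Z_j\le z_j\mid\mathcal G_{j-1}\}\le1/16.\tag{8}$$
Condition on $\mathcal G_{j-1}$ throughout this step. Let $\mathbb Q$ now be the law obtained by giving $U^{(j)}$ mean $1/2-\Delta_{j+1}$. Under $\mathbb Q$, the entries of $\ell^{(j+1)}$ not read by copies $0,\dots,j-1$ are i.i.d. and independent of $\omega_j$. By Lemma 1, the event
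$$E=\{X_j>f(\ell^{(j+1)})+AP/2,\ Z_j\le z_j\}$$
has $\mathbb Q(E)\le4\alpha/A=2^{-32}\alpha$.

This event is determined by $\omega_j$, $U^{(j+1)}$ and at most $z_j$ stack items. By (2) and (4), the relative entropy between the two laws of these variables is at most
$$6z_j(\Delta_{j+1}-\Delta_j)^2\le3528\rho m_j\le\Lambda/32.$$
The second inequality in (2) gives
$$\mathbb P(E)\le\frac{\Lambda/32+\log2}{\Lambda+32\log2}=\frac1{32}.$$
The seed $\omega_{j+1}$ is independent of $\ell^{(j+1)}$, so Lemma 1 also gives
$$\mathbb P\{X_{j+1}<f(\ell^{(j+1)})-AP/2\}\le2/A.$$
Adding these two probabilities proves (8).

**Step IV: bounding the number of new entries**

We claim that, for $1\le j\le J$,
$$\mathbb P\{X_j\ge X_0-j/\Delta,\ Z_j>z_j\}\le e^{-5j}.\tag{9}$$
Condition on all seeds and on the rows before $t$ of all arrays $U^{(i)}$. This determines the actions of all copies in round $t$.

Let $Y$ be the loss of copy $j$ minus that of copy 0 in this round. If they play the same arm, then $Y=0$. Otherwise copy $j$ reads an entry of some rank $i\ge1$, and $Y\in[-1,1]$ has mean $-\Delta_i$. Hoeffding's lemma then gives
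$$\mathbb Ee^{\Delta Y}\le e^{-\Delta\Delta_i+\Delta^2/2}\le e^{-\Delta\Delta_i/2}.$$
Iterating over the rounds yields
$$\mathbb E\exp\big(\Delta(X_j-X_0)+\Delta\Delta_jZ_j/2\big)\le1.$$
By (4), $\Delta\Delta_jz_j/2\ge6j$. Markov's inequality proves (9).

**Step V: keeping all copies close**

Define
$$E_j=\{X_j\ge X_0-j/\Delta,\ Z_j\le z_j\},$$
$$S_j=E_1\cap\dots\cap E_{j-1}\cap\{\mathbb P(E_j\mid\mathcal G_{j-1})\ge1/4\}\in\mathcal G_{j-1}.$$
We show by induction that $\mathbb P(S_j)\ge16^{-j}$. By (7) and (9), $\mathbb P(E_1)\ge1/2$, so $\mathbb P(S_1)\ge1/4$.

For the inductive step, put
$$H_j=E_j\cap\{\mathbb P(X_{j+1}\ge X_j-1/\Delta\mid\mathcal G_j)\ge1/2\}.$$
By (8), $\mathbb P(E_j\setminus H_j\mid\mathcal G_{j-1})\le1/8$. Hence $\mathbb P(S_j\cap H_j)\ge\mathbb P(S_j)/8$.

On $(S_j\cap H_j)\setminus S_{j+1}$, the event in (9) with index $j+1$ has probability at least $1/4$ given $\mathcal G_j$. Therefore
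$$\mathbb P(S_{j+1})\ge\frac{16^{-j}}8-4e^{-5(j+1)}\ge16^{-(j+1)}.$$

**Step VI: extracting a table**

Given $\mathcal G_{J-1}$, Lemma 1 shows that $X_J>f(\ell^{(J)})+1/\Delta$ has probability at most $1/A\le1/8$. So with probability at least $16^{-J}/8$, all of $E_1,\dots,E_J$ hold and
$$f(\ell^{(J)})\ge X_0-(J+1)/\Delta.\tag{10}$$

By the Azuma–Hoeffding inequality, each of the following fails with probability at most $\exp(-T\Delta_J^2/128)$:
$$X_0\ge\frac T2-\frac{T\Delta_J}{16},\qquad\sum_{t,k}\ell^{(J)}_{t,k}\le\sum_{t,k}\Big(\frac12-\Delta_{\mathrm{rank}(t,k)}\Big)+\frac{KT\Delta_J}{16}.$$
By (3) and (4), this failure probability is at most $e^{-8J}$. Since $2e^{-8J}<16^{-J}/8$, there is an outcome in which both inequalities, (10) and $E_1,\dots,E_J$ all hold. Fix the table $\ell^{(J)}$ of that outcome.

It has $T\le KT/2$ entries of rank 0. By (5), it has at most $KT/4$ entries of ranks $1,\dots,J-1$. At least $KT/4$ entries therefore have rank $J$, and the best arm has total loss at most $T/2-3T\Delta_J/16$. Thus
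$$B\ge\frac{T\Delta_J}8-\frac{J+1}\Delta\ge\frac{T\Delta_J}{16},$$
where the last step uses (3) and (4). With (6), this proves the first claim.

For the second claim, put $P'=\max\{P,1\}$. If $P'>c\sqrt T$, then $P=P'$ because $T>c^{-2}$. Otherwise the first claim and $B<cT$ give $P'^3\ge cKT^2\Lambda^2/B>KT\Lambda^2>1$, so again $P=P'$. Either case gives the stated bound, taking $c\le1$. ■

Theorem 1 also covers the two variants studied by Tan and Weng: tracking with any number of switches, and expert advice with at least $K$ experts. In the latter case, let each arm be recommended throughout by some expert. In both cases the comparator is deterministic and at least as good as the best arm.

### 3.2. Full Information

We now construct a policy whose variability does not grow with the horizon. It starts from the Prod weights $w_t$ (Cesa-Bianchi et al., 2007), in the excess-loss form of Gaillard et al. (2014). It also computes a flatter distribution $d_t$, which is the diversity-weighted portfolio of Fernholz (2002).

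As in Fernholz's theory, $d_t$ outperforms $w_t$ in proportion to the accumulated variance, up to a bounded term. We use this advantage to cancel the sampling noise. A run that has been unlucky leans toward $d_t$, and a lucky run leans toward $w_t$.

**Algorithm 1: Self-correcting Prod**

> **Input:** $\eta\in(0,1/2]$
>
> **Initialization:** $\kappa=\log(4K)$, $\beta=1-1/\kappa$, $h=48\kappa/\eta$, $w_{1,k}=1/K$, $S_1=0$
>
> **for** $t=1,\dots,T$ **do**
>
> 1. $d_{t,k}\leftarrow w_{t,k}^\beta/\sum_iw_{t,i}^\beta$ and $\theta_t\leftarrow\tanh(S_t/h)$
> 2. Sample $a_t\sim\frac{1-\theta_t}2w_t+\frac{1+\theta_t}2d_t$ and observe $\ell_t$
> 3. $S_{t+1}\leftarrow S_t+\ell_{t,a_t}-\frac12\langle w_t+d_t,\ell_t\rangle$
> 4. $r_{t,k}\leftarrow\langle w_t,\ell_t\rangle-\ell_{t,k}$ and $w_{t+1,k}\leftarrow w_{t,k}(1+\eta r_{t,k})$
>
> **end**

**Theorem 2** *With full information, Algorithm 1 satisfies, on every table and for every $\alpha$ simultaneously,*
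$$\mathbb E[R_T]\le\eta T+\frac{51\log(4K)}\eta,\qquad D_\alpha(R_T)\le\frac{24\log(4K)}\eta\log\frac{64}\alpha,\qquad\mathrm{sd}(R_T)\le\frac{60\log(4K)}\eta.$$

**Proof** Since $\langle w_t,r_t\rangle=0$, each $w_t$ is a positive probability vector. The vectors $w_t$, $d_t$ and $r_t$ depend only on the table. Hence $R_T-S_{T+1}$ is deterministic.

**Step I: bounding the advantage of the flatter distribution**

Define
$$g_t=\langle d_t,r_t\rangle,\qquad V_t=\sum_kd_{t,k}r_{t,k}^2,\qquad\psi_t=\frac1{\beta\eta}\log\sum_kw_{t,k}^\beta.$$
We have $\beta\ge1/2$ and $1\le\sum_kw_{t,k}^\beta\le K^{1-\beta}\le e$. Thus $0\le\psi_t\le2/\eta$ and $w_{t,k}\le e\,d_{t,k}$.

For $|x|\le1/2$, Taylor's theorem gives $(1+x)^\beta\le1+\beta x-\beta(1-\beta)x^2/4$. Apply this and $\log(1+x)\le x$ to
$$\beta\eta(\psi_{t+1}-\psi_t)=\log\sum_kd_{t,k}(1+\eta r_{t,k})^\beta.$$
The result is
$$g_t\ge\psi_{t+1}-\psi_t+\frac{\eta V_t}{4\kappa}=\psi_{t+1}-\psi_t+\frac{12V_t}h.\tag{11}$$

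**Step II: bounding the accumulated noise**

The increment $Y_t=S_{t+1}-S_t$ equals $g_t/2-r_{t,a_t}$ and lies in $[-1,1]$. Write $\mathbb E_t$ for expectation given the past. Then $\mathbb E_t r_{t,a_t}=(1+\theta_t)g_t/2$, so
$$\mathbb E_tY_t=-\theta_tg_t/2,\qquad\mathbb E_tY_t^2\le eV_t+g_t^2/4\le3V_t.$$

Let $\phi(x)=\sinh^2(x/h)$. It satisfies
$$\phi'(x)\tanh(x/h)=\frac{2\phi(x)}h,\qquad\phi''(x)=\frac{2(1+2\phi(x))}{h^2},$$
and $\phi''(x+y)\le e^{2/h}\phi''(x)$ for $|y|\le1$. Put $v_t=4V_t/h^2$. Since $3e^{2/h}\le4$, Taylor's theorem and (11) give
$$\mathbb E_t\phi(S_{t+1})\le\phi(S_t)\Big(1-\frac{g_t}h+2v_t\Big)+v_t\le\phi(S_t)\,e^{-(\psi_{t+1}-\psi_t)/h-v_t}+v_t.$$

The coefficients are deterministic, so we can take expectations and unroll:
$$\mathbb E\phi(S_{T+1})\le e^{2/(\eta h)}\sum_{t=1}^Tv_te^{-\sum_{i>t}v_i}\le e^{2/(\eta h)+4/h^2}\le\frac32.$$
The middle inequality follows from $v_t\le e^{4/h^2}(1-e^{-v_t})$ and telescoping.

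**Step III: combining the bounds**

Step II gives $\mathbb ES_{T+1}^2\le3h^2/2$, which bounds the standard deviation. It also gives $\mathbb Ee^{\pm2S_{T+1}/h}\le8$. By (1) and Jensen's inequality,
$$\mathrm{CVaR}_{1-\alpha}(S_{T+1})\le\frac h2\log\frac8\alpha,\qquad|\mathbb ES_{T+1}|\le\frac h2\log8.$$
This bounds the premium.

For the mean, use $w_{T+1,k}\le1$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. These give $\sum_tr_{t,k}\le\eta T+(\log K)/\eta$ for every $k$. By (11), $\sum_tg_t\ge-2/\eta$. Therefore
$$\mathbb E[R_T]=\max_k\sum_tr_{t,k}-\frac12\sum_tg_t+\mathbb ES_{T+1}\le\eta T+\frac{\log K+1+50\kappa}\eta\le\eta T+\frac{51\kappa}\eta.\qquad■$$

The next theorem shows that this dependence on the budget and the risk level is necessary.

**Theorem 3** *Every $(B,P)$-policy, with either kind of feedback, satisfies*
$$B+P\ge\min\left\{\frac T{48},\frac{T\Lambda}{1280P}\right\}.$$

**Proof** We choose deterministic signs $\epsilon_1,\dots,\epsilon_T$ one at a time. In round $t$, arm 1 has loss $(1+\epsilon_t)/2$ and the other arms have loss $(1-\epsilon_t)/2$.

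Let $\sigma_t=1$ if $a_t=1$, and $\sigma_t=-1$ otherwise. Put $X_t=\sum_{s\le t}\epsilon_s\sigma_s$. The loss through round $t$ is $(t+X_t)/2$. Completing the table with zeros shows that $D_\alpha(X_t)\le2P$ for every $t$. The best arm loses at most $T/2$, so $\mathbb EX_T\le2B$.

**Step I: defining a potential**

Put $\lambda=\min\{1/3,\Lambda/(80P)\}$ and
$$\Phi(X)=\max\left\{\mathbb E[qX]-\lambda^{-1}\mathbb E[q\log q]:0\le q\le1/\alpha,\ \mathbb Eq=1\right\}.$$
For finitely valued $X$ the maximum is attained, since by Jensen's inequality $q$ may be taken to be a function of $X$. We have $\mathbb EX\le\Phi(X)\le\mathrm{CVaR}_{1-\alpha}(X)$.

Let $q$ be optimal for $X=X_{t-1}$. Comparison with the constant density gives
$$\mathbb E[q\log q]\le\lambda D_\alpha(X)\le\Lambda/40.$$
Let $E=\{q\le3/(4\alpha)\}$. Outside $E$ we have $\log q-1+1/q\ge\Lambda/10$. Indeed, the left side increases for $q\ge1$. At $q=3e^\Lambda/4$, the inequality holds when $\Lambda=\log2$, and the left side has derivative at least $1/3$ in $\Lambda$. Since $q\log q-q+1\ge0$ everywhere, we conclude that $\mathbb E[q\mathbb I_E]\ge3/4$.

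**Step II: increasing the potential**

The variable $\sigma_t$ does not depend on $\epsilon_t$. Define
$$\bar\sigma=\frac{\mathbb E[q\sigma_t\mathbb I_E]}{\mathbb E[q\mathbb I_E]},\qquad u=(\sigma_t-\bar\sigma)\mathbb I_E.$$
The density $q(1+xu)$ is feasible for $|x|\le1/6$. Optimality of $q$ therefore gives $\mathbb E[qu(X-\lambda^{-1}\log q)]=0$.

Use this density, with $x=\epsilon_t\lambda/2$, in the definition of $\Phi(X_t)$. Since $\mathbb E[qu]=0$, $\mathbb E[qu\sigma_t]=\mathbb E[qu^2]$ and $(1+y)\log(1+y)\le y+y^2$, we obtain
$$\Phi(X_t)\ge\Phi(X_{t-1})+\epsilon_t\mathbb E[q\sigma_t]+\frac\lambda4\mathbb E[qu^2].$$
Choose $\epsilon_t$ so that the middle term is nonnegative.

- If $|\bar\sigma|\le1/2$, then $\mathbb E[qu^2]=\mathbb E[q\mathbb I_E](1-\bar\sigma^2)\ge9/16$.
- If $|\bar\sigma|>1/2$, then $|\mathbb E[q\sigma_t]|\ge3/8-1/4=1/8$.

In either case the potential increases by at least $\lambda/8$.

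**Step III: adding the increments**

Starting from $\Phi(0)=0$, we obtain $\lambda T/8\le\Phi(X_T)\le2B+2P$, which is the claim. ■

**Corollary 4** *Suppose that $15\sqrt{T\log(4K)}\le B\le T/96$ and $\log2\le\Lambda\le T$. Let $P^*$ be the infimum of the values $P$ for which a full-information $(B,P)$-policy exists. For universal constants $c,C>0$,*
$$c\min\left\{\sqrt{T\Lambda},\frac{T\Lambda}B\right\}\le P^*\le C\min\left\{\sqrt{T\Lambda},\frac{T\Lambda\log K}B\right\}.$$

**Proof** By Theorem 3, either $P\ge T/96$ or $P(B+P)\ge T\Lambda/1280$. Each gives the lower bound.

Theorem 2 with $\eta=B/(2T)$ gives expected regret at most $B$ and the second term of the upper bound. For the first term, sample independently from the same weights $w_t$. The expected regret is again at most $B$, and Hoeffding's lemma with (1) bounds the premium by $\sqrt{T\Lambda/2}$. ■

## 4. Comparison in Two Scenarios

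We fix $\alpha$ and take $T$ large. Both comparisons follow from the theorems and involve no simulations.

### 4.1. Scenario 1: Regret Near the Minimax Rate

The tuned Exp3-IX has expected regret $O(\sqrt{KT\log K})$. Suppose the player accepts the larger budget $B=K\sqrt T$, with $K$ large and $B<cT$. By Theorem 1, the premium under bandit feedback is still $\Omega(\sqrt T)$. This holds for every implicit exploration rate and for every other algorithm. With full information, the same budget gives a premium of $O(\sqrt T\log K/K)$.

### 4.2. Scenario 2: A Small Regret per Round

Fix $K$ and a small $\varepsilon>0$, and let $B=\varepsilon T$. The optimal premium is $\Theta(1/\varepsilon)$ with full information and $\Omega((T/\varepsilon)^{1/3})$ with bandit feedback.

For a simple bandit upper bound, restart Exp3 every $n=\lceil8K\log K/\varepsilon^2\rceil$ rounds. Each block has expected regret at most $\sqrt{2Kn\log K}$ (Tan and Weng, 2022, Theorem 3 with $\alpha=1$), so the total is at most $\varepsilon T$. On a fixed table the block losses are independent. Hoeffding's lemma and (1) then bound the premium by $\sqrt{nT\Lambda/2}=O(\sqrt T/\varepsilon)$. The optimal exponent of $T$ under bandit feedback thus lies between $1/3$ and $1/2$.

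## 5. Conclusion

We quantified the exchange between expected regret and variability on fixed loss sequences. With full information it is reciprocal: in the range of Corollary 4, the optimal premium is $\min\{\sqrt{T\Lambda},T\Lambda/B\}$ up to a factor $O(\log K)$. With bandit feedback, a fixed risk level and $B<cT$, the premium is at least of order $\min\{\sqrt T,(KT^2/B)^{1/3}\}$. We have not proved a matching bandit upper bound. In particular, we leave open whether a bandit policy with sublinear expected regret can have premium $o(\sqrt T)$.

## References

A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155(3):1105–1123, 2012.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.

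E. R. Fernholz. *Stochastic Portfolio Theory*. Springer, 2002.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *NeurIPS*, 2016.

O. Goldreich, S. Goldwasser, and D. Ron. On the possibilities and limitations of pseudodeterministic algorithms. In *ITCS*, 2013.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NeurIPS*, 2014.

H. Lee and M. Oh. Unified framework of distributional regret in multi-armed bandits and reinforcement learning. arXiv:2605.05102, 2026.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

R. Pogodin and T. Lattimore. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. In *UAI*, 2019.

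R. T. Rockafellar, S. Uryasev, and M. Zabarankin. Generalized deviations in risk analysis. *Finance and Stochastics*, 10:51–74, 2006.

D. Simchi-Levi, Z. Zheng, and F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.

C. Tan and P. Weng. CVaR-regret bounds for multi-armed bandits. In *ACML*, 2022.

D. Unruh. Random oracles and auxiliary input. In *CRYPTO*, 2007.

K. Wang, Y. Ye, and H. Zhong. Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.
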